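# Lower bounds across models for the maxbias of scale estimators based on subranges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croux and Haesbroeck (2001) gave the maxbias curves of four subrange estimators of scale at every model with a positive, continuous, symmetric and unimodal density. This paper studies how far a single estimator can improve on them over this class of models. Consider any affine equivariant scale functional whose implosion curves are continuous at zero. If it is at no model more sensitive to outliers than the Minimum Covariance Determinant (MCD) estimator, then it is a multiple of the MCD on the whole class, and neither of its maxbias curves is anywhere better. The same holds for the Minimum Volume Ellipsoid (MVE) estimator. Interquantile ranges and trimmed standard deviations can be improved, in this sense, up to an MVE and an MCD estimator and no further. In contrast, the explosion curve of $Q_n$ can be lowered at the Normal without being raised at any model in the class.

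The worst case over models can be improved considerably. Over Normal scale mixtures with standard deviations in $[1,\tau]$, the four estimators can be biased by a factor of order $\tau$. We determine all explosion and implosion exponents attainable by estimators that do not depend on $\tau$, and attain them with geometric means of subranges. Under 20% contamination, the best common order is $\tau^{1/5}$.

**Key words:** Gross-error sensitivity, Lower bound, Maxbias curve, Scale estimation

**AMS subject classifications:** 62F35, 62G35

## 1 Introduction

A simple way to obtain a robust scale estimator is to measure spread on a block of consecutive order statistics. Deleting a fraction $\alpha$ at each end of the sample leads to the $\alpha$-range $R_\alpha$ and the $\alpha$-trimmed standard deviation $S_\alpha$. Minimizing the range or the standard deviation over all blocks holding a fraction $1-\alpha$ of the data leads to the univariate $\mathrm{MVE}_\alpha$ and $\mathrm{MCD}_\alpha$ estimators of Rousseeuw (1985).

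Croux and Haesbroeck (2001) compared the maxbias curves of these estimators and recommended $\mathrm{MCD}_{0.25}$, partly for its resistance to outliers. Their formulas hold at every symmetric unimodal model with a positive continuous density, and the model enters the estimators only through a consistency factor. The question here is whether another estimator can do better in the same generality.

For location, the median has minimax bias at all these models at once (Huber 1964). For scale, the optimality results known to us fix the model. Martin and Zamar (1989, 1993) minimized the maxbias within classes of M-estimators, Hampel et al. (1986) minimized the gross-error sensitivity, and Berrendero and Zamar (1999) compared growth rates of maxbias curves. The lower bounds of Donoho and Liu (1988) and He and Simpson (1993) apply to all estimators, and come from two overlapping neighborhoods in one parametric family. In regression, Berrendero et al. (2007) improved the maxbias curves of some S-estimators at the Normal model.

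The work closest in viewpoint is Bickel and Lehmann (1976). They compared order preserving measures of dispersion over whole classes of distributions, with efficiency as the criterion. Their ordering and their use of Normal mixtures as test cases are borrowed here. Our lower bounds pass through long chains of models of different shapes. Multiplying one-step bounds along a chain is a familiar device, known for instance as group privacy (Dwork and Roth 2014).

Section 2 shows that, under a weak continuity condition, the sensitivity of a subrange estimator to outliers cannot be lowered at one model without being raised at another. Accepting a worse implosion curve or a lower efficiency does not help. Section 3 finds the best worst-case order of the bias over Normal scale mixtures. Section 4 concludes, and all proofs are in the Appendix.

## 2 Maxbias curves at all models simultaneously

### 2.1 Definitions

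Let $\mathcal U$ be the class of distributions $F$ with a strictly positive, continuous, even density $f$ which is nonincreasing on $[0,\infty)$. Write $F_\sigma(x)=F(x/\sigma)$, and let $\Phi$ be the standard Normal distribution.

A *scale functional* is any map $S$ from distributions on $\mathbb R$ to $[0,\infty]$ such that $S(aX+b)=|a|S(X)$ for $a\ne0$, and $0<S(F)<\infty$ on $\mathcal U$. No monotonicity or differentiability is assumed. With $\mathcal F_\varepsilon(F)=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ any distribution}\}$, the explosion and implosion maxbias curves are

$$B^+(\varepsilon;S,F)=\sup_{G\in\mathcal F_\varepsilon(F)}\frac{S(G)}{S(F)},\qquad B^-(\varepsilon;S,F)=\inf_{G\in\mathcal F_\varepsilon(F)}\frac{S(G)}{S(F)}.$$

Division by $S(F)$ supplies the consistency factor, so these are the curves of Croux and Haesbroeck (2001). When $G$ is restricted to $\mathcal F_\varepsilon(F)\cap\mathcal U$, they are denoted by $B^\pm_{\mathcal U}$. The sensitivities to outliers and to inliers are

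$$\gamma^+(S,F)=\limsup_{\varepsilon\downarrow0}\frac{B^+(\varepsilon;S,F)-1}{\varepsilon},\qquad \gamma^-(S,F)=\limsup_{\varepsilon\downarrow0}\frac{1-B^-(\varepsilon;S,F)}{\varepsilon}.$$

The continuity condition referred to above is

**(C)** $\ B^-(\varepsilon;S,F)\to1$ as $\varepsilon\downarrow0$, for every $F\in\mathcal U$.

It holds whenever $S$ is weakly continuous at the models, and it allows $\gamma^-=\infty$.

Let $L_G(u)=\inf\{b-a: G([a,b])\ge u\}$ be the length of the shortest interval of mass $u$. For $F\in\mathcal U$, put

$$K_F(x)=2F(x)-1\ \ (x\ge0),\qquad z_F=K_F^{-1},\qquad V_F(u)=\int_0^u z_F(v)^2\,dv,$$

so that $L_F=2z_F$. Both $z_F(u)$ and $L_F(u)$ are read as $0$ for $u\le0$ and as $\infty$ for $u\ge1$. For $G\in\mathcal F_\varepsilon(F)$, every interval $I$ satisfies $(1-\varepsilon)F(I)\le G(I)\le(1-\varepsilon)F(I)+\varepsilon$. Therefore

$$L_F\Big(\frac{u-\varepsilon}{1-\varepsilon}\Big)\le L_G(u)\le L_F\Big(\frac u{1-\varepsilon}\Big).\tag{2.1}$$

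Consistency factors are omitted from now on. For $0<\alpha<1$,

$$\mathrm{MVE}_\alpha(G)=L_G(1-\alpha),\qquad \mathrm{MCD}^2_\alpha(G)=\inf\{\mathrm{Var}(P):(1-\alpha)P\le G\},$$

where $P$ is a probability measure and the inequality is between measures. For $0<\alpha<\frac12$, $R_\alpha(G)=G^{-1}(1-\alpha)-G^{-1}(\alpha)$, and $S_\alpha(G)$ is the standard deviation of $G^{-1}(U)$ with $U$ uniform on $[\alpha,1-\alpha]$.

A scale functional $T$ is called a *subrange functional* with coverage $q\in(0,1)$ if

**(T)** for $F,G\in\mathcal U$, $\ L_F\le L_G$ on $(0,q]$ implies $T(F)\le T(G)$.

This is the ordering of Bickel and Lehmann (1976) with the tails ignored. It holds for $\mathrm{MVE}_\alpha$ and $\mathrm{MCD}_\alpha$ with $q=1-\alpha$, and for $R_\alpha$ and $S_\alpha$ with $q=1-2\alpha$. With each of these four estimators $T$ we associate an estimator $T^\circ$ of the same coverage:

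$$\mathrm{MVE}_\alpha^\circ=\mathrm{MVE}_\alpha,\quad \mathrm{MCD}_\alpha^\circ=\mathrm{MCD}_\alpha,\quad R_\alpha^\circ=\mathrm{MVE}_{2\alpha},\quad S_\alpha^\circ=\mathrm{MCD}_{2\alpha}.$$

### 2.2 Lower bound for competitors of subrange estimators

The first lemma puts the known curves in the form needed here. For $\alpha\le\frac12$, the formulas in (a) are due to Martin and Zamar (1993) and Croux and Haesbroeck (2001).

**Lemma 1.** *Let $F\in\mathcal U$ and $0<\varepsilon<1$.*

*(a) For $0<\alpha<1$, put $q=1-\alpha$, $u^+=q/(1-\varepsilon)$ and $u^-=(q-\varepsilon)/(1-\varepsilon)$. Then*

$$B^\pm(\varepsilon;\mathrm{MVE}_\alpha,F)=\frac{z_F(u^\pm)}{z_F(q)},\qquad B^\pm(\varepsilon;\mathrm{MCD}_\alpha,F)^2=\frac{(1-\varepsilon)V_F(u^\pm)}{V_F(q)},\tag{2.2}$$

*and $B^\pm=B^\pm_{\mathcal U}$ for both estimators.*

*(b) Each of the four estimators $T$ equals $T^\circ$ on $\mathcal U$. The curves of $T$ and $T^\circ$ are differentiable at $\varepsilon=0$ with the same slopes. With $q$ the coverage, $z=z_F(q)$ and $V=V_F(q)$, the pair $(\gamma^+,\gamma^-)$ equals*

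$$\Big(\frac{q}{2zf(z)},\ \frac{1-q}{2zf(z)}\Big)\quad\text{and}\quad\Big(\frac{qz^2-V}{2V},\ \frac{(1-q)z^2+V}{2V}\Big)\tag{2.3}$$

*for the two ranges and the two standard deviations, respectively.*

For $F,G\in\mathcal U$, call $G$ an *outer extension* of $F$ at level $\varepsilon$ if $G=(1-\varepsilon)F+\varepsilon H$ and, for some $t$, both $H([-t,t])=0$ and $G([-t,t])\ge q$. Such contamination may lie close to the center, yet within $\mathcal U$ it is already least favorable for $T$.

**Lemma 2.** *Let $T$ satisfy (T) and let $F\in\mathcal U$. Then $B^+_{\mathcal U}(\varepsilon;T,F)=1+O(\varepsilon)$ as $\varepsilon\downarrow0$. If $G$ is an outer extension of $F$ at level $\varepsilon$, then $T(G)=B^+_{\mathcal U}(\varepsilon;T,F)\,T(F)$.*

The main result of this section is the following.

**Proposition 1.** *Let $T$ be a subrange functional and $S$ a scale functional satisfying (C). Suppose that for every $F\in\mathcal U$*

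$$B^+(\varepsilon;S,F)\le B^+_{\mathcal U}(\varepsilon;T,F)+o(\varepsilon)\quad\text{as }\varepsilon\downarrow0,\tag{2.4}$$

*where the remainder may depend on $F$. Then $S=cT$ on $\mathcal U$ for some constant $c>0$.*

The proof shows that $S/T$ cannot increase under an outer extension. It then starts from a very narrow copy of one model and builds up any other model around it, one thin layer at a time.

**Corollary 1.** *Let $T$ be $R_\alpha$, $S_\alpha$, $\mathrm{MVE}_\alpha$ or $\mathrm{MCD}_\alpha$. Let $S$ be a scale functional satisfying (C), with $\gamma^+(S,F)\le\gamma^+(T,F)$ for all $F\in\mathcal U$. Then $S=cT$ on $\mathcal U$ and, for all $F\in\mathcal U$ and $0<\varepsilon<1$,*

$$B^+(\varepsilon;S,F)\ge B^+(\varepsilon;T^\circ,F),\qquad B^-(\varepsilon;S,F)\le B^-(\varepsilon;T^\circ,F).\tag{2.5}$$

*In particular, $\gamma^+(S,F)=\gamma^+(T,F)$ on $\mathcal U$. The functional $S=T^\circ$ satisfies the hypotheses and attains all these bounds.*

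The hypothesis bounds only the slope of one curve at zero, while the conclusion controls both curves over their whole range. For $T=\mathrm{MCD}_{0.25}$, any such $S$ has breakdown point at most 25%. Its explosion curve is also unbounded on $[0,0.25)$ at every model in $\mathcal U$ with infinite variance. So the second moment condition under which Croux and Haesbroeck obtain a "non regular" explosion cannot be weakened by these competitors.

### 2.3 The role of the assumptions

Condition (C) cannot be dropped. The functional $S(G)=\inf_{0<u<1}L_G(u)/u$ equals $1/f(0)$ on $\mathcal U$, and (2.1) gives $B^+(\varepsilon;S,F)\le1/(1-\varepsilon)$. Hence $\gamma^+(S,F)\le1$, whereas the values of $\gamma^+$ in (2.3) are at least 1 and exceed 1 at $\Phi$. This functional, however, is zero as soon as $G$ has an atom.

The subrange structure matters as well. The estimator $Q_n$ of Rousseeuw and Croux (1993) corresponds to

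$$Q(G)=\inf\{t:P(|X-Y|\le t)\ge\tfrac14\},$$

with $X$ and $Y$ independent with law $G$. Corollary 1 has no analogue for it.

**Proposition 2.** *The functional $Q^*(G)=\max\{Q(G),\,2L_G(0.1)\}$ satisfies (C) and has breakdown point $\frac12$ at every $F\in\mathcal U$. Moreover,*

$$B^+(\varepsilon;Q^*,F)\le B^+(\varepsilon;Q,F)\quad\text{for all }F\in\mathcal U\text{ and }0<\varepsilon<\tfrac12,$$

*with strict inequality at $F=\Phi$. At the Normal, $\gamma^+(Q^*,\Phi)\approx1.01$ and $\gamma^+(Q,\Phi)\approx2.07$.*

The price is a higher sensitivity to inliers. For the four subrange estimators, Corollary 1 rules out such an exchange.

### 2.4 Normal scale mixtures

The proof of Proposition 1 uses densities with sharply cut shoulders. If both sensitivities are compared, finite scale mixtures of Normal distributions are enough.

**Proposition 3.** *Let $\mathcal M\subset\mathcal U$ be closed under rescaling and finite mixtures, and let $T$ be one of the four estimators. Suppose a scale functional $S$ satisfies $\gamma^+(S,F)\le\gamma^+(T,F)$ and $\gamma^-(S,F)\le\gamma^-(T,F)$ for all $F\in\mathcal M$. Then $S=cT$ on $\mathcal M$, and (2.5) holds for all $F\in\mathcal M$.*

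A single model is not enough. At $\Phi$, (2.3) gives $(\gamma^+,\gamma^-)\approx(1.30,1.10)$ for $\mathrm{MCD}_{0.25}$ and $(1.21,0.99)$ for $\mathrm{MVE}_{0.45}$. By Proposition 3, every gain of this kind is paid for at some Normal scale mixture.

## 3 Comparison of the worst-case bias behavior

One can still try to improve the worst case over models. Let $\mathcal N_\tau$ be the class of finite mixtures of the distributions $\Phi_\sigma$ with $1\le\sigma\le\tau$. It describes good observations of unequal precision, and it contains the Tukey models $\Phi_{p,\tau}=(1-p)\Phi+p\Phi_\tau$.

Fix contamination levels $\varepsilon,\eta\in(0,1)$. Say that $S$ *has exponents* $(a,b)$, with $a,b\ge0$, if for some constant $C$

$$B^+(\varepsilon;S,F)\le C\tau^a\quad\text{and}\quad B^-(\eta;S,F)\ge C^{-1}\tau^{-b}\qquad\text{for all }\tau\ge1,\ F\in\mathcal N_\tau .$$

Here $S$ may be tuned to $\varepsilon$ and $\eta$, but it does not depend on $\tau$.

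**Lemma 3.** *(a) Take any of the four estimators, with $\varepsilon$ and $\eta$ below its explosion and implosion breakdown points, respectively. It has exponents $(a,b)$ if and only if $a\ge1$ and $b\ge1$.*

*(b) For $\varepsilon<\frac13$ there is a constant $C_\varepsilon$ such that, at each $\Phi_{p,\tau}$, at least one of $\mathrm{MVE}_{1/3}$ and $\mathrm{MVE}_{2/3}$ has $B^+(\varepsilon)/B^-(\varepsilon)\le C_\varepsilon$.*

Better exponents are obtained by geometric means of subranges,

$$\mathrm{GM}(G)=\prod_{i=1}^N L_G(u_i)^{w_i},\qquad u_1<\dots<u_N,\quad w_i>0,\quad \sum_i w_i=1 .$$

For fixed $N$, the sample version needs one sort and $O(n)$ further operations.

**Proposition 4.** *A scale functional with exponents $(a,b)$ exists if and only if*

$$ka+lb\ge1\quad\text{for all integers }k,l\ge0\text{ with }(1-\varepsilon)^{k+1}+(1-\eta)^{l+1}\le1.\tag{3.1}$$

*If (3.1) holds, these exponents are attained by a geometric mean with $\eta<u_1$ and $u_N<1-\varepsilon$. It satisfies, at every $F\in\mathcal U$,*

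$$B^+(\varepsilon;\mathrm{GM},F)\le\kappa_F^{\,a},\qquad B^-(\eta;\mathrm{GM},F)\ge\kappa_F^{-b},\qquad \kappa_F=\frac{L_F\big(u_N/(1-\varepsilon)\big)}{L_F\big((u_1-\eta)/(1-\eta)\big)}.\tag{3.2}$$

The case $k=l=0$ of (3.1) is the classical requirement $\varepsilon+\eta<1$ behind the 50% bound on the breakdown point (see Davies and Gather 2005). The other cases restrict the bias before breakdown occurs.

Consider now the logarithmic global maxbias $B_1=\max(\ln B^+,-\ln B^-)$ of Martin and Zamar (1989), and put

$$m(\varepsilon)=\min\{k+l:\ k,l\in\{0,1,2,\dots\},\ (1-\varepsilon)^{k+1}+(1-\varepsilon)^{l+1}\le1\}.$$

**Corollary 2.** *Let $0<\varepsilon<\frac12$. Every scale functional with $B_1(\varepsilon;S,\Phi)<\infty$ satisfies, for all $\tau\ge1$,*

$$\sup_{0\le p\le1}B_1(\varepsilon;S,\Phi_{p,\tau})\ \ge\ \frac{\ln\tau-2B_1(\varepsilon;S,\Phi)}{m(\varepsilon)}.$$

*A geometric mean of subranges, depending only on $\varepsilon$, satisfies $B_1(\varepsilon;\mathrm{GM},F)\le(\ln\tau+\ln\kappa_\Phi)/m(\varepsilon)$ for all $\tau\ge1$ and $F\in\mathcal N_\tau$.*

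Table 1 lists the optimal exponent, to be compared with the exponent 1 of the four estimators. Since $m(\varepsilon)=1$ exactly when $(1-\varepsilon)+(1-\varepsilon)^2\le1$, a common exponent below 1 is attainable if and only if $\varepsilon<(3-\sqrt5)/2\approx0.382$.

**Table 1.** Best common exponent for explosion and implosion when $\eta=\varepsilon$

| $\varepsilon$ | 0.01 | 0.05 | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 | 0.40 |
|---|---|---|---|---|---|---|---|---|
| $1/m(\varepsilon)$ | 1/136 | 1/26 | 1/12 | 1/7 | 1/5 | 1/3 | 1/2 | 1 |

Corollary 2 and Lemma 3(b) also show that the median has no counterpart for scale. For $\varepsilon<\frac13$, no single functional has $B_1$ within a constant factor of the best possible value at every Tukey model.

As an example, let $\varepsilon=\eta=0.2$ and take equal weights on the coverages

$$0.21,\quad 0.37,\quad 0.50,\quad 0.63,\quad 0.79 .$$

These satisfy $u_{i+1}\ge\max(u_i/0.8,\ 0.2+0.8u_i)$. The bounds (2.1) therefore telescope and give the optimal exponents $(\frac15,\frac15)$. In particular, on all of $\mathcal N_\tau$,

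$$B^+(0.2;\mathrm{GM},F)\le\Big(\tau\,\frac{z_\Phi(0.9875)}{z_\Phi(0.21)}\Big)^{1/5}\le1.57\,\tau^{1/5}.$$

By (2.1) and (2.2), on the other hand,

$$B^+(0.2;\mathrm{MCD}_{0.25},\Phi_{0.2,\tau})\ge\tau\Big(\frac{0.2\,V_\Phi(0.6875)}{V_\Phi(0.9375)}\Big)^{1/2}\ge0.24\,\tau .$$

For $\tau=100$, the explosion bias is thus below 4 for GM and at least 24 for the MCD. There is a cost at the Normal itself. Both estimators have $B^+(0.2)\approx1.4$ there, but $B^-(0.2)$ is about 0.45 for GM against 0.77 for the MCD.

## 4 Conclusion

Over the class $\mathcal U$, and among functionals satisfying (C), the explosion curves of the MVE and MCD estimators cannot be improved uniformly. Merely matching their sensitivity to outliers excludes a gain in either maxbias curve. The $\alpha$-range and the trimmed standard deviation can be improved by letting the retained block move, and this exhausts the uniform gain. The worst case over Normal scale mixtures, on the other hand, can be reduced from order $\tau$ to exactly order $\tau^{1/m(\varepsilon)}$.

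These lower bounds use models that combine very different scales. They leave open what can be gained over a narrower class, such as the log-concave densities. It is also open whether the implosion curve alone, or a global maxbias curve, can be improved at all models in $\mathcal U$ by an estimator with positive breakdown point.

## 5 Appendix

**Proof of Lemma 1:** (a) Let $G\in\mathcal F_\varepsilon(F)$. For the MVE, the required bounds are (2.1). For the MCD, if $u^+\le1$, take for $qP$ the restriction of $(1-\varepsilon)F$ to $[-z_F(u^+),z_F(u^+)]$. This gives $q\,\mathrm{MCD}^2_\alpha(G)\le(1-\varepsilon)V_F(u^+)$, a bound which is trivial for $u^+>1$.

Conversely, let $qP\le G$, where $P$ has mean $\mu$. By unimodality, $qP(|X-\mu|>r)\ge q-\varepsilon-(1-\varepsilon)K_F(r)$. Hence

$$q\,\mathrm{Var}(P)\ge(1-\varepsilon)\int_0^\infty2r\,\big(u^--K_F(r)\big)_+\,dr=(1-\varepsilon)V_F(u^-).$$

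The case $\varepsilon=0$ of these two bounds shows that $q\,\mathrm{MCD}_\alpha^2(F)=V_F(q)$ on $\mathcal U$.

Now take $G=(1-\varepsilon)F+\varepsilon F_\sigma\in\mathcal U$. For each $u\in(0,1)$,

$$z_G(u)\uparrow z_F\Big(\frac u{1-\varepsilon}\Big)\ \text{ as }\sigma\uparrow\infty,\qquad z_G(u)\downarrow z_F\Big(\frac{u-\varepsilon}{1-\varepsilon}\Big)\ \text{ as }\sigma\downarrow0.\tag{5.1}$$

By monotone convergence, all four bounds are approached along these distributions.

(b) By symmetry, $R_\alpha(F)=L_F(q)$ and $S_\alpha^2(F)=V_F(q)/q$ with $q=1-2\alpha$. So $T=T^\circ$ on $\mathcal U$. Differentiating (2.2) gives (2.3) for $T^\circ$.

For $R_\alpha$ and $S_\alpha$ we use Propositions 1 and 2 of Croux and Haesbroeck (2001). The implosion curves given there are those in (2.2) with $q=1-2\alpha$. For $\varepsilon<\alpha$, the suprema of $R_\alpha$ and $S_\alpha$ over $\mathcal F_\varepsilon(F)$ are the range and the standard deviation of $F$ conditioned on

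$$\big[F^{-1}(\alpha/(1-\varepsilon)),\ F^{-1}((1-\alpha)/(1-\varepsilon))\big].\tag{5.2}$$

At $\varepsilon=0$, the length of (5.2) has derivative $q/f(z)$, and the conditional second moment has derivative $(qz^2-V)/q$. The squared conditional mean is $O(\varepsilon^2)$. This gives the values of $\gamma^+$ in (2.3). $\square$

**Proof of Lemma 2:** The derivative $z_F'=1/(2f(z_F))$ lies between two positive constants on $[0,(1+q)/2]$. Hence, for some $C$ and all small $\varepsilon$, $L_F(u/(1-\varepsilon))\le(1+C\varepsilon)L_F(u)$ on $(0,q]$. By (2.1) and (T), every $G\in\mathcal F_\varepsilon(F)\cap\mathcal U$ has $T(G)\le T(F_{1+C\varepsilon})=(1+C\varepsilon)T(F)$.

If $G$ is an outer extension, then $K_G=(1-\varepsilon)K_F$ on $[0,t]$ and $K_G(t)\ge q$. So $L_G(u)=L_F(u/(1-\varepsilon))$ on $(0,q]$. By (2.1) and (T), $G$ maximizes $T$ over $\mathcal F_\varepsilon(F)\cap\mathcal U$. $\square$

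**Proof of Proposition 1:** Put $\rho=S/T$ on $\mathcal U$. This ratio is invariant under rescaling.

*Step 1: if $G=(1-\varepsilon)F+\varepsilon H$ is an outer extension of $F$, then $\rho(G)\le\rho(F)$.*

For $0\le\lambda\le\varepsilon$, let $G^\lambda=(1-\lambda)F+\lambda H$. This is a mixture of $F$ and $G$, so it lies in $\mathcal U$. Put $\varphi(\lambda)=\ln\rho(G^\lambda)$.

For $\lambda<\lambda+h\le\varepsilon$, the distribution $G^{\lambda+h}$ is an outer extension of $G^\lambda$ at level $h'=h/(1-\lambda)$. By Lemma 2 and (2.4),

$$\varphi(\lambda+h)-\varphi(\lambda)\le\ln\frac{B^+(h';S,G^\lambda)}{B^+_{\mathcal U}(h';T,G^\lambda)}\le o(h)\quad\text{as }h\downarrow0.\tag{5.3}$$

For $0<h<\lambda$, we have $G^{\lambda-h}=(1-h/\lambda)G^\lambda+(h/\lambda)F$. By (C) and Lemma 2,

$$\varphi(\lambda-h)-\varphi(\lambda)\ge\ln\frac{B^-(h/\lambda;S,G^\lambda)}{B^+_{\mathcal U}(h/\lambda;T,G^\lambda)}\to0\quad\text{as }h\downarrow0.\tag{5.4}$$

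Fix $\delta>0$ and consider the set of $\lambda\in[0,\varepsilon]$ with $\varphi(\lambda)\le\varphi(0)+\delta\lambda$. By (5.4) it contains its supremum. By (5.3) this supremum equals $\varepsilon$. Letting $\delta\downarrow0$ gives $\varphi(\varepsilon)\le\varphi(0)$.

*Step 2: a chain of outer extensions.*

Take $E,F\in\mathcal U$ with densities $e$ and $f$. Fix $0<\eta<1-q$ and an integer $n\ge4/(\eta(1-q))$. For $j=1,\dots,n$, define

$$\omega_j(x)=\min\big\{1,\ \big(j+1-nK_F(|x|)\big)_+\big\}.$$

These functions are even, continuous, nonincreasing in $|x|$ and nondecreasing in $j$. We have $\omega_j(x)=1$ when $K_F(|x|)\le j/n$, and $\omega_j(x)=0$ when $K_F(|x|)\ge(j+1)/n$.

For $s>0$, let $e_s$ be the density of $E_s$, and let $G_j$ have density

$$g_j=\frac{\eta e_s+(1-\eta)f\omega_j}{M_j},\qquad M_j=\eta+(1-\eta)\int f\omega_j\ \ge\ \eta .$$

Every $G_j$ lies in $\mathcal U$. The last one is $G_n=(1-\eta)F+\eta E_s$. The first one has density $g_1=(1-\varepsilon_n)e_s+\varepsilon_n\tilde f$, where $\varepsilon_n\le2/(n\eta)$ and $\tilde f=f\omega_1/\int f\omega_1$ is bounded and does not depend on $s$.

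Put $t_j=z_F(j/n)$ for $j<n$, and choose $s$ so small that

$$1-K_E(t_1/s)\le\frac{1-q}2\qquad\text{and}\qquad \sup\tilde f\le\frac{e(z_E(q))}{s}.\tag{5.5}$$

For $j<n$ we have $g_{j+1}\ge(M_j/M_{j+1})g_j$, with equality on $[-t_j,t_j]$. Furthermore,

$$1-K_{G_{j+1}}(t_j)\le\frac1\eta\Big(\eta\,\frac{1-q}2+\frac2n\Big)\le1-q .$$

So $G_{j+1}$ is an outer extension of $G_j$. Step 1 then gives $\rho(G_n)\le\rho(G_1)$.

*Step 3: the ends of the chain.*

By the second condition in (5.5), $g_1\le e_s$ on $[-z_{E_s}(q),z_{E_s}(q)]$. Hence $L_{G_1}\ge L_{E_s}$ on $(0,q]$, and $T(G_1)\ge T(E_s)$. Since $G_1\in\mathcal F_{2/(n\eta)}(E_s)$ and $G_n\in\mathcal F_\eta(F)$, we obtain

$$\rho(F)\,\frac{B^-(\eta;S,F)}{B^+_{\mathcal U}(\eta;T,F)}\ \le\ \rho(G_n)\ \le\ \rho(G_1)\ \le\ \rho(E)\,B^+\Big(\frac2{n\eta};S,E\Big).$$

The outer terms do not involve $s$. Let $n\to\infty$, using (2.4) and Lemma 2. Then let $\eta\downarrow0$, using (C) and Lemma 2. This gives $\rho(F)\le\rho(E)$. As $E$ and $F$ are arbitrary, $\rho$ is constant. $\square$

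**Proof of Corollary 1:** By Lemma 1,

$$B^+_{\mathcal U}(\varepsilon;T,F)=B^+(\varepsilon;T^\circ,F)=1+\gamma^+(T,F)\,\varepsilon+o(\varepsilon).$$

So (2.4) holds and $S=cT^\circ$ on $\mathcal U$. It follows that $B^\pm_{\mathcal U}(\varepsilon;S,F)=B^\pm(\varepsilon;T^\circ,F)$, which gives (2.5). The remaining claims follow from Lemma 1. $\square$

**Proof of Proposition 2:** Fix $F\in\mathcal U$. Let $D_G$ be the distribution function of $|X-Y|$ under $G$, and write $D=D_F$. A convolution of symmetric unimodal densities is symmetric unimodal (Wintner 1938). So $D$ is concave on $[0,\infty)$, with a positive continuous derivative. For $G\in\mathcal F_\varepsilon(F)$,

$$(1-\varepsilon)^2D(t)\le D_G(t)\le(1-\varepsilon)^2D(t)+4\varepsilon f(0)t+\varepsilon^2.$$

The upper bound and (2.1) give (C). The upper bound also keeps $Q(G)$, and hence $Q^*(G)$, away from zero when $\varepsilon<\frac12$.

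Put $\lambda=1/(1-\varepsilon)\in[1,2)$ and

$$t(\lambda)=D^{-1}(\lambda^2/4),\qquad y(\lambda)=4z_F(\lambda/10),\qquad r=y/t .$$

On $\mathcal F_\varepsilon(F)$ we have $Q(G)\le t(\lambda)$ and $2L_G(0.1)\le y(\lambda)$. Both bounds are approached along $(1-\varepsilon)F+\varepsilon F_\sigma$ as $\sigma\to\infty$. Since $t(\lambda)\to\infty$ as $\lambda\uparrow2$, the breakdown point of $Q^*$ is $\frac12$. Also,

$$\frac{B^+(\varepsilon;Q^*,F)}{B^+(\varepsilon;Q,F)}=\frac{\max\{1,r(\lambda)\}}{\max\{1,r(1)\}}.$$

It therefore suffices to show that $r'(\lambda)<0$ whenever $r(\lambda)\ge1$.

Write $u=\lambda/10$ and $z=z_F(u)$. Convexity of $D^{-1}$ gives $\lambda t'/t\ge2$, while $\lambda y'/y=u/(2zf(z))$. Suppose that $r'(\lambda)\ge0$. Then $f(z)\le u/(4z)$. Split $f$ into $\min(f,f(z))$ and a remainder, which has mass at most $u$. Applying this split to both $X$ and $Y$ gives

$$\frac{\lambda^2}4=D(t)\le u^2+2tf(z)(1+u)\le\frac{\lambda^2}{100}+\frac{t\,u(1+u)}{2z}.$$

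Hence $t/z\ge4.8\lambda/(1+\lambda/10)\ge48/11$. So $r(\lambda)=4z/t\le11/12<1$, as required.

At $\Phi$, $t(1)=\sqrt2\,\Phi^{-1}(5/8)\approx0.451$ and $y(1)=4\Phi^{-1}(0.55)\approx0.503$. Thus $r(1)>1$, and the inequality is strict. The two sensitivities are $y'(1)/y(1)\approx1.005$ and $t'(1)/t(1)\approx2.069$. $\square$

**Proof of Proposition 3:** By Lemma 1(b), we may take $T=\mathrm{MVE}_\alpha$ or $\mathrm{MCD}_\alpha$, with $q=1-\alpha$. For $G\in\mathcal U$ with density $g$, write $z=z_G(q)$ and $V=V_G(q)$. Define, for the two estimators respectively,

$$\psi_G(x)=\frac{I(|x|>z)-\alpha}{2zg(z)},\qquad \psi_G(x)=\frac{\min(x^2,z^2)-\alpha z^2-V}{2V}.$$

Then $\int\psi_G\,dG=0$. From (2.3) and $V\ge\frac23z^3g(z)$,

$$\gamma^+(T,G)-\psi_G(x)\le\frac{I(|x|\le z)}{zg(z)},\qquad \gamma^-(T,G)+\psi_G(x)\le\frac{\min(x^2/z^2,1)}{zg(z)}.\tag{5.6}$$

Take $E,F\in\mathcal M$ with densities $e$ and $f$, take $\tau\ge z_E(q)/z_F(q)$, and let $G=G^p=(1-p)E+pF_\tau\in\mathcal M$. Differentiating the identities $K_G(z)=q$ and $V=\int\min(x^2,z^2)\,dG-\alpha z^2$ gives, for $0<p<1$,

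$$\frac d{dp}\ln T(G^p)=\int\psi_G\,d(F_\tau-E)=\frac1{1-p}\int\psi_G\,dF_\tau=-\frac1p\int\psi_G\,dE .\tag{5.7}$$

Let $\varphi(p)=\ln(S(G^p)/T(G^p))$. For $h>0$, we have $G^{p+h}\in\mathcal F_{h/(1-p)}(G^p)$ and $G^{p-h}\in\mathcal F_{h/p}(G^p)$. As the sensitivities are finite, $\varphi$ is continuous on $[0,1]$. By the hypothesis, (5.6) and (5.7), its upper right and upper left Dini derivatives on $(0,1)$ satisfy

$$D^+\varphi(p)\le\frac{2f(0)}{(1-p)\,\tau g(z)},\qquad D^-\varphi(p)\le\frac1{p\,zg(z)}\int\min(x^2/z^2,1)\,dE(x).$$

Since $z\le\tau z_F(q)$, we have $\tau g(z)\ge pc_0$ with $c_0=f(z_F(q))$. Fix $0<\delta<\frac12\min(\alpha,q)$ and distinguish three ranges of $p$.

1. For $p\le\alpha-\delta$, we have $z\le z_E(q/(q+\delta))$. So $g(z)\ge q\,e(z)$ is bounded below independently of $p$ and $\tau$, and the bound on $D^+\varphi$ is uniformly $O(1/\tau)$.
2. For $|p-\alpha|\le\delta$, we have $D^+\varphi(p)\le8f(0)/(c_0\alpha q)$.
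3. For $p\ge\alpha+\delta$, we have $z\ge\tau z_F(\delta)$ and $zg(z)\ge\alpha c_0z_F(\delta)$. By dominated convergence, the bound on $D^-\varphi$ tends to zero uniformly as $\tau\to\infty$.

If a Dini derivative of a continuous function is at most $M$ on an interval, the function increases there by at most $M$ times the length. Hence

$$\ln\frac{S(F)}{T(F)}-\ln\frac{S(E)}{T(E)}=\varphi(1)-\varphi(0)\le\frac{16f(0)}{c_0\alpha q}\,\delta+o(1)\quad\text{as }\tau\to\infty .$$

The left side depends on neither $\tau$ nor $\delta$, so it is at most zero. Exchanging $E$ and $F$ shows that $S/T$ is constant on $\mathcal M$. Finally, (2.5) follows because the distributions used in (5.1) lie in $\mathcal M$. $\square$

**Proof of Lemma 3:** Every $F\in\mathcal N_\tau$ satisfies

$$z_\Phi\le z_F\le\tau z_\Phi.\tag{5.8}$$

For $F=\Phi_{p,\tau}$, (2.1) gives in addition

$$z_F(u)\le z_\Phi\Big(\frac u{1-p}\Big)\ \text{ if }u<1-p,\qquad z_F(u)\ge\tau z_\Phi\Big(\frac{u-1+p}{p}\Big)\ \text{ if }u>1-p.\tag{5.9}$$

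(a) Inserting (5.8) in (2.2) and (5.2) gives the exponents $(1,1)$. Conversely, fix $p<1-q<p'$ so close together that $\Phi_{p',\tau}\in\mathcal F_\varepsilon(\Phi_{p,\tau})$ and $\Phi_{p,\tau}\in\mathcal F_\eta(\Phi_{p',\tau})$ for all $\tau$. By (5.9), $T(\Phi_{p,\tau})$ is bounded in $\tau$, while $T(\Phi_{p',\tau})\ge c\tau$ for some $c>0$. So $a\ge1$ and $b\ge1$.

(b) For $u=\frac13$ and $u=\frac23$, the intervals $[(u-\varepsilon)/(1-\varepsilon),\ u/(1-\varepsilon)]$ are disjoint and lie in $(0,1)$. Let $2\delta$ be the distance between them. One of them, say $[v,v']$, is at distance at least $\delta$ from $1-p$. The corresponding MVE has $B^+/B^-=z_F(v')/z_F(v)$. By (5.8) and (5.9), this ratio is at most $z_\Phi(1-\delta)/z_\Phi(v)$ if $v'<1-p$, and at most $z_\Phi(v')/z_\Phi(\delta)$ if $v>1-p$. $\square$

**Proof of Proposition 4:** *Necessity.* Let $(1-\varepsilon)^{k+1}+(1-\eta)^{l+1}\le1$ and put $p^*=1-(1-\varepsilon)^{k+1}$. Starting from $\Phi$, we reach $\Phi_{p^*,\tau}$ by $k+1$ successive contaminations with $\Phi_\tau$, each at level $\varepsilon$. Since $p^*\ge(1-\eta)^{l+1}$, we also reach it from $\Phi_\tau$ by $l+1$ successive contaminations with $\Phi$, each at level at most $\eta$. All intermediate distributions are Tukey models. As $S(\Phi_\tau)=\tau S(\Phi)$, it follows that

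$$\tau\,B^-(\eta;S,\Phi)\Big(\inf_pB^-(\eta;S,\Phi_{p,\tau})\Big)^{l}\le\frac{S(\Phi_{p^*,\tau})}{S(\Phi)}\le B^+(\varepsilon;S,\Phi)\Big(\sup_pB^+(\varepsilon;S,\Phi_{p,\tau})\Big)^{k}.\tag{5.10}$$

Suppose $S$ has exponents $(a,b)$. Because $\Phi\in\mathcal N_1$, (5.10) gives $\tau\le C^{k+l+2}\tau^{ka+lb}$ for all $\tau\ge1$. Hence $ka+lb\ge1$.

*Sufficiency.* Assume (3.1). Taking $l=0$ with $k$ large, and then $k=0$ with $l$ large, shows that $a,b>0$. So $J=\{(k,l):ka+lb<1\}$ is finite, and it contains $(0,0)$. For all $k,l\ge0$, put

$$v_{k,l}=\frac{1-(1-v_0)(1-\eta)^l}{(1-\varepsilon)^k}.$$

If $v_0=\eta$, condition (3.1) says that $v_{k,l}<1-\varepsilon$ for all $(k,l)\in J$. Fix $v_0>\eta$ so close to $\eta$ that this remains true. Note that

$$\frac{v_{k,l}}{1-\varepsilon}=v_{k+1,l},\qquad \eta+(1-\eta)v_{k,l}\le v_{k,l+1}.\tag{5.11}$$

Define

$$W(v)=\min\big(\{1\}\cup\{ka+lb:\ (k,l)\in J,\ v\le v_{k,l}\}\big).$$

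This is a nondecreasing, left-continuous step function. It equals 0 for $v\le v_0$ and 1 for $v>\max_Jv_{k,l}$. Hence $W(v)=\sum_{u_i<v}w_i$ for some points $\eta<u_1<\dots<u_N<1-\varepsilon$ and positive weights summing to one. Use these to define GM.

For every $v$,

$$W\Big(\frac v{1-\varepsilon}\Big)\le W(v)+a,\qquad W\big(\eta+(1-\eta)v\big)\le W(v)+b.\tag{5.12}$$

Indeed, each inequality is trivial when its right side is at least 1. Otherwise it follows from (5.11), applied to a pair $(k,l)$ attaining $W(v)$.

Let $F\in\mathcal U$. The function $Y=\ln L_F$ is continuous and increasing on $(0,1)$. By (2.1),

$$\ln B^+(\varepsilon;\mathrm{GM},F)\le\sum_iw_i\Big\{Y\Big(\frac{u_i}{1-\varepsilon}\Big)-Y(u_i)\Big\}=\int\big\{W(v)-W((1-\varepsilon)v)\big\}\,dY(v),$$

$$-\ln B^-(\eta;\mathrm{GM},F)\le\sum_iw_i\Big\{Y(u_i)-Y\Big(\frac{u_i-\eta}{1-\eta}\Big)\Big\}=\int\big\{W(\eta+(1-\eta)v)-W(v)\big\}\,dY(v).$$

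Both integrands vanish outside $[(u_1-\eta)/(1-\eta),\ u_N/(1-\varepsilon)]$. By (5.12), they are at most $a$ and $b$, respectively. This proves (3.2). On $\mathcal N_\tau$, (5.8) gives $\kappa_F\le\tau\kappa_\Phi$, so GM has exponents $(a,b)$. $\square$

**Proof of Corollary 2:** Since $\varepsilon<\frac12$, we have $m(\varepsilon)\ge1$. For the lower bound, take logarithms in (5.10), with $\eta=\varepsilon$ and a pair $(k,l)$ attaining $m(\varepsilon)$. For the upper bound, apply (3.2) with $a=b=1/m(\varepsilon)$ and use $\kappa_F\le\tau\kappa_\Phi$. $\square$
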